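# Nearly Optimal Universal Trees for Parity Games with a Given Number of Vertices of Each Odd Priority

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard universal trees for parity games depend only on the number of vertices and the number of priorities. We ask how much smaller they can be when the number of vertices of each odd priority is known. For arbitrary positive integers $c_1,\dots,c_h$ with sum $\eta\ge2$, we determine, up to a factor of $\eta^{O(1)}$, the least width of a tree that supports progress measures in all games with priorities $1,\dots,2h$ and at most $c_\ell$ vertices of priority $2\ell-1$. The answer is $\inf_x F(x)/(x_1^{c_1}\cdots x_h^{c_h})$ for an explicit generating function $F$, and a weighted version of the standard tree achieves it. The least width is also the least size of a strongly separating safety automaton for these games.

For some counts, this gives trees superpolynomially smaller than every $\eta$-universal tree. On the other hand, when all vertices have distinct priorities from $\{1,\dots,d\}$, the smallest strongly separating automaton still has $d^{\log_2 d-\log_2\log_2 d\pm O(1)}$ states.

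## 1 Introduction

Parity games are a basic tool of automata theory and verification, and progress measures are the standard certificates that a player wins them. A progress measure maps the vertices of a game to the leaves of an ordered tree. One tree can serve a whole class of games, and its leaves are then the states of a safety automaton that can replace the parity condition in all these games. Such automata are called *separating* [3].

After the quasi-polynomial algorithm of Calude et al. [4], Jurdziński and Lazić [14] constructed suitable trees of quasi-polynomial width. Fijalkow [11] identified *universality* as the property that makes them work, and proved a quasi-polynomial lower bound on the width of universal trees. Czerwiński et al. [7] extended this bound to all strongly separating automata. Polynomial-time algorithms for parity games, based on different ideas, have since been announced (see Comin [6], who builds on a search procedure of OpenAI). Our subject is the size of trees and automata, and we make no claim about running time.

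Parys and Wiącek [16] point out that the lower bound for automata concerns priorities on edges, whereas priorities are usually placed in vertices. In the latter setting one can assume, following [14], that at most half of the $n$ vertices have odd priority. Their exact formula for the width of Fijalkow's tree shows that, for $d=\omega(\log n)$ priorities, this saves a factor of $\Theta(d/\log n)$ in the bound on the width.

That saving uses a single number, the total count $\eta$ of vertices of odd priority. But the game also tells us its whole *profile* $c=(c_1,\dots,c_h)$, where $h=d/2$ and $c_\ell$ counts the vertices of priority $2\ell-1$. What is the smallest tree for a given profile?

Our main contribution is an answer for every profile, up to a factor of $\eta^{O(1)}$ (Theorem 3.1). The upper bound is simple: we give every priority a price, and we run Fijalkow's recursion, halving the total price in place of the number of leaves. Most of the paper is devoted to showing that no tree beats the best choice of prices by more than a polynomial factor. The result carries over to strongly separating automata (Theorem 4.1).

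Two consequences illustrate the range of the answer.

- If all $c_\ell$ are equal, knowing the profile saves at most a polynomial factor. This holds even when every priority is used only once (Corollary 4.3).
- If $c_\ell=\lceil (h/\ell)^2\rceil$, the optimal width is $h^{(3/2+o(1))\log_2h}$. For the same counts in reverse order it is $h^{(1+o(1))\log_2h}$. In both cases an $\eta$-universal tree needs $h^{(2+o(1))\log_2h}$ leaves (Corollary 4.4).

The profile already appears in the small progress measures of Jurdziński [13], which use a tree of width $\prod_\ell(c_\ell+1)$; see also [2]. Dell'Erba and Schewe [9, Section 4] observe that a priority occurring at most logarithmically many times allows some states of their automaton to be removed. Daviaud, Jurdziński, and Thejaswini [8] obtain smaller trees under a different restriction, a bound on the Strahler number. We know of no earlier lower bound in terms of the profile.

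## 2 Preliminaries

**Parity games and profiles.** Priorities belong to $\{1,\dots,d\}$, where $d=2h$. Player Even wins a play if the greatest priority seen infinitely often is even. By positional determinacy [10], it suffices for our purposes to consider the graphs that remain when Even fixes a positional winning strategy. Thus, a *graph* is a finite directed graph in which every vertex has a priority and at least one successor. It is *even* if the greatest priority on every cycle is even.

A *profile* is a vector $c=(c_1,\dots,c_h)$ of positive integers. We write $\eta=\sum_\ell c_\ell$ and assume $\eta\ge2$; note that $h\le\eta$. Positivity is harmless, because an unused odd priority can be removed by merging its neighbours. A graph *fits* $c$ if for every $\ell$ it has at most $c_\ell$ vertices of priority $2\ell-1$. Vectors are compared coordinatewise, and $x^c$ means $\prod_\ell x_\ell^{c_\ell}$. All constants hidden in $O(\cdot)$ are absolute.

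**Trees and universal trees.** A *tree* of height $h$ is a finite rooted ordered tree with all leaves at depth $h$. Its leaves are on *level* $0$ and its root is on level $h$. Nodes on one level are ordered from left to right. The *width* $|T|$ is the number of leaves. A tree *embeds* into a tree of the same height if some injective map of nodes preserves the child relation and the order of children.

It is convenient to describe trees by words. Between two consecutive leaves there is a *gap*, whose level is the level of their lowest common ancestor. The *word* of a tree lists the levels of its gaps from left to right. This is a bijection between trees of height $h$ and finite words over $\{1,\dots,h\}$.

Leaves $z_0<\dots<z_m$ of a tree $U$ *realise* the word $\ell_1\dots\ell_m$ if, for every $i$, the highest gap between $z_{i-1}$ and $z_i$ has level $\ell_i$. The highest gap between any two leaves gives the level of their lowest common ancestor. Hence $T$ embeds into $U$ exactly when the word of $T$ is realised in $U$.

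A word, or its tree, *fits* $c$ if every letter $\ell$ occurs at most $c_\ell$ times. A tree is *$c$-universal* if all trees fitting $c$ embed into it. We denote the least width of such a tree by $u(c)$. As usual, a tree is *$n$-universal* if all trees of its height with at most $n$ leaves embed into it. Every $(\eta+1)$-universal tree is $c$-universal.

**Separating automata.** A *safety automaton* has finitely many states, an initial state, and transitions labelled by priorities. It may be nondeterministic, and it accepts an infinite word if it has an infinite run on that word. It is a *strong separator* for a class of graphs if it accepts the sequence of priorities of every infinite path in every even graph of the class, and accepts only words won by Even.

## 3 On the width of trees universal for a profile

A *chain* is a possibly empty sequence of levels $L=(\ell_1,\dots,\ell_k)$ with $h\ge\ell_1\ge\dots\ge\ell_k\ge1$. It is *strict* if its elements are distinct. Its *load* is the vector $\mathrm{ld}(L)\in\mathbb N^h$ whose $\ell$-th coordinate is $\sum_{j:\,\ell_j=\ell}2^{j-1}$. Define

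$$F(x)=\sum_{L}2^{|L|}x^{\mathrm{ld}(L)}=\sum_{k\ge0}\ \sum_{\ell_1\ge\dots\ge\ell_k}2^k\,x_{\ell_1}x_{\ell_2}^2x_{\ell_3}^4\cdots x_{\ell_k}^{2^{k-1}},
\qquad Z(c)=\inf_{x\in(0,1)^h}\frac{F(x)}{x^c}.$$

The series converges on $(0,1)^h$, since chains of length $k$ contribute at most $(2h)^k(\max_\ell x_\ell)^{2^k-1}$. This section establishes the following result.

**Theorem 3.1.** *There is a constant $\gamma$ such that every profile $c$ satisfies*
$$Z(c)/\eta^{\gamma}\le u(c)\le Z(c).$$

Let us first relate the statement to earlier work. We have $F=F_h$, where $F_0=1$ and
$$F_\ell(x_1,\dots,x_h)=F_{\ell-1}(x_1,\dots,x_h)+2x_\ell\, F_\ell(x_1^2,\dots,x_h^2).$$
This is a counterpart, with one variable per level, of the functional equation solved by Parys and Wiącek [16]. An infimum of the form $Z(c)$ is known as a *capacity*, after Gurvits [12]. With $x_\ell=e^{-\lambda_\ell}$, the logarithm of $F(x)/x^c$ is convex in $\lambda$, so $Z(c)$ is given by a convex minimisation problem.

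The known lower bound for $n$-universal trees [7, 11] uses trees in which all nodes of a level branch in the same way. Few of these fit a profile such as $(1,\dots,1)$. We use random trees instead, and the main difficulty is to make them fit the profile exactly.

**The upper bound.** Given a vector $\lambda$ of nonnegative *prices* of levels, the price of a word is the sum of the prices of its letters. The price of a chain $L$ is $\lambda\cdot\mathrm{ld}(L)$. The next lemma adds prices to the construction of Fijalkow [11].

**Lemma 3.2.** *Let $\lambda\in(0,\infty)^h$ and $b\ge0$. All words of price at most $b$ are realised in a single tree of width*
$$f_\lambda(b)=\sum_{L:\ \lambda\cdot\mathrm{ld}(L)\le b}2^{|L|}.$$
*Consequently, $u(c)\le\min_\lambda f_\lambda(\lambda\cdot c)\le Z(c)$.*

*Proof.* We define words $U(b,\ell)$ by induction on $\ell$ and, for fixed $\ell$, on $\lfloor b/\lambda_\ell\rfloor$. The word $U(b,0)$ is empty. For $\ell\ge1$, let $U(b,\ell)=U(b,\ell-1)$ if $b<\lambda_\ell$, and otherwise let
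$$U(b,\ell)=U(b',\ell)\ \,\ell\ \,U(b,\ell-1)\ \,\ell\ \,U(b',\ell),\qquad b'=(b-\lambda_\ell)/2.$$
In the latter case the widths satisfy $|U(b,\ell)|=|U(b,\ell-1)|+2|U(b',\ell)|$. A chain starting with $\ell$ has price at most $b$ exactly when the rest of it has price at most $b'$. Hence the sum of $2^{|L|}$ over chains of price at most $b$ with elements at most $\ell$ obeys the same recursion, and $U(b,h)$ has width $f_\lambda(b)$.

We show that $U(b,\ell)$ realises every word $w$ over $\{1,\dots,\ell\}$ of price at most $b$. This is clear for $\ell=0$. Otherwise write $w=w_0\,\ell\,w_1\cdots\ell\,w_m$, where no $w_i$ contains $\ell$. If $m=0$, we use $U(b,\ell-1)$. If $m>0$, then $b\ge\lambda_\ell$. Take the greatest $i\le m$ such that $i=0$ or the prefix $w_0\,\ell\cdots\ell\,w_{i-1}$ has price at most $b'$. If $i<m$, then by maximality the suffix $w_{i+1}\,\ell\cdots\ell\,w_m$ has price less than $b-\lambda_\ell-b'=b'$. We realise $w_i$ in the middle part, and the prefix and suffix, when present, in the two outer parts.

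Finally, a word fitting $c$ has price at most $\lambda\cdot c$, and for $x_\ell=e^{-\lambda_\ell}$ we have
$$f_\lambda(\lambda\cdot c)\le\sum_L2^{|L|}e^{\lambda\cdot c-\lambda\cdot\mathrm{ld}(L)}=F(x)/x^c.\qquad\square$$

**From prices to ladders.** We turn to the lower bound. Put $K=\lceil\log_2(\eta+1)\rceil$, so that $h\le\eta<2^K\le2\eta$. A factor $2^{O(K)}$ is thus polynomial in $\eta$. We first show that many chains are cheap, whatever the prices.

**Lemma 3.3.** *If $\lambda\in[0,\infty)^h$ and $\lambda\cdot c\le1$, then at least $Z(c)/(72\eta^3)$ chains have length at most $K$ and price at most $1$.*

*Proof.* Let $\lambda'_\ell=(\lambda_\ell+1/\eta)/2$ and $f=f_{\lambda'}$. Note that $\lambda'\cdot c\le1$. Deleting the first element of a nonempty chain at least halves its price. Hence $f(2b)\le1+2hf(b)\le3hf(b)$ for all $b\ge0$.

Take $x_\ell=(6h)^{-\lambda'_\ell}$. Then $x^{-c}\le6h$. Grouping chains by price and using $2^{i-1}\ge i$, we get
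$$F(x)\le f(1)+\sum_{i\ge1}f(2^i)(6h)^{-2^{i-1}}\le f(1)\sum_{i\ge0}\Big(\frac{3h}{6h}\Big)^i=2f(1).$$
Thus $Z(c)\le12hf(1)\le36h^2f(1/2)$. A chain $L$ of $\lambda'$-price at most $1/2$ has $\lambda$-price at most $1$ and satisfies $2^{|L|}-1\le\eta$. So $|L|\le K$, and $L$ contributes at most $2\eta$ to $f(1/2)$. $\square$

A *band* is a nonempty set of levels. We write $B>B'$ if $\min B>\max B'$. A *ladder* is a possibly empty sequence of bands $\Lambda=(B_1>\dots>B_k)$. Its *value* is $\prod_j|B_j|$, its *load* is
$$\mathrm{ld}(\Lambda)=\sum_j2^{j-1}\,\frac{\mathbf 1_{B_j}}{|B_j|},$$
and its *price* is $\lambda\cdot\mathrm{ld}(\Lambda)$. Here $\mathbf 1_B$ is the indicator vector of $B$. The next lemma replaces many cheap chains by one cheap ladder of large value.

**Lemma 3.4.** *Let $h\le2^K$ and $\lambda\in[0,\infty)^h$. If there are $M$ strict chains of length at most $K$ and price at most $1$, then some ladder with at most $K$ bands has price at most $4$ and value at least $M/2^{8K+1}$.*

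*Proof.* To each of these chains $(\ell_1,\dots,\ell_k)$ assign the *pattern* $(m_1,\dots,m_k)$, where $m_j=\lceil K2^{j-1}\lambda_{\ell_j}\rceil$. Since $\sum_jm_j\le2K$, there are at most $\sum_{k\le K}\binom{2K+k}{k}\le2^{3K+1}$ patterns. Fix the most frequent one. If it is empty, the empty ladder suffices. Otherwise put
$$\tau_j=\max_{i\ge j}\frac{m_i}{K2^{i-1}},\qquad A_j=\{\ell:\lambda_\ell\le\tau_j\}.$$
Then $A_1\supseteq\dots\supseteq A_k$, and every chain with our pattern has $\ell_j\in A_j$. Moreover, every ladder of $k$ bands with $B_j\subseteq A_j$ has price at most
$$\sum_j2^{j-1}\tau_j\le\sum_i\frac{m_i}{K}\sum_{j\le i}2^{j-i}\le4.$$
Let $V$ be the greatest value of such a ladder. It remains to show that at most $2^{5K}V$ strict chains of length $k$ satisfy $\ell_j\in A_j$ for all $j$.

For such a chain put $\ell_0=h+1$,
$$G_j=\{\ell\in A_j:\ell_j\le\ell<\ell_{j-1}\},\qquad g_j=|G_j|\ge1.$$
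The numbers $g_j$ determine the chain. Consider the least concave majorant of the points $(j,g_1+\dots+g_j)$ for $0\le j\le k$, and let $\bar g_j$ be its slope on $[j-1,j]$. These slopes are nonincreasing and lie in $[1,h]$. On every maximal segment $\{p,\dots,q\}$ of indices with a common slope $\bar g$,
$$g_i+\dots+g_q\ge(q-i+1)\,\bar g\quad\text{for }p\le i\le q,\quad\text{with equality for }i=p.\tag{1}$$
Let $r_j$ be the greatest power of two not exceeding $\bar g_j$.

Within each segment, let $B_q$ consist of the lowest $r_q$ elements of $G_p\cup\dots\cup G_q$, let $B_{q-1}$ consist of the next $r_q$ elements, and so on. By (1) there are enough elements, and $B_i\subseteq G_i\cup\dots\cup G_q\subseteq A_i$. The bands of all segments together form a ladder, so $\prod_jr_j\le V$. The equality in (1) also gives $\sum_jg_j/r_j\le2k$.

We can now count. The nonincreasing sequence $(r_j)$ has at most $\binom{K+k}{k}\le4^K$ possible values. Given this sequence, there are at most $\binom{3k}{k}\le8^K$ choices of the quotients $\lfloor g_j/r_j\rfloor$, and at most $\prod_jr_j\le V$ choices of the remainders. $\square$

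**From ladders to band trees.** The minimax theorem will turn Lemma 3.4 into a random ladder whose *expected* load is small. We need a single object whose actual load is small.

A *band tree* is a finite binary tree in which every inner node $v$ has two children and carries a band $B_v$, with $B_v>B_{v'}$ whenever $v'$ is an inner child of $v$. Its branches may have different lengths. Its *depth* is the greatest number of inner nodes on a branch. Its *load* is $\sum_v\mathbf 1_{B_v}/|B_v|$. Its *value* is the minimum, over all branches, of the product of $|B_v|$ along the branch.

We use the rounding theorem of Beck and Fiala [1], in its form for real matrices [15], and recall its short proof.

**Lemma 3.5.** *Let $A$ be a nonnegative matrix with column sums at most $t$, and let $y$ be a nonnegative vector. There is a vector $z$ of nonnegative integers with $\|Az-Ay\|_\infty\le t$.*

*Proof.* Suppose that $N>0$ coordinates of the current vector are not integers. Fewer than $N$ rows have sum greater than $t$ over these coordinates. We can therefore move these coordinates along a line that preserves the values of those rows, until one more coordinate becomes an integer. Repeat. Every coordinate stays between its original floor and ceiling. A row changes its value only once its sum over the remaining coordinates is at most $t$, so it changes by at most $t$ in total. $\square$

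**Lemma 3.6.** *There is a constant $D$ with the following property. Let $h\ge2$, and consider a probability distribution on ladders, each having at most $K$ bands and value at least $V$. If the expected load is $\mu$, then some band tree has depth at most $K$, value at least $V/h^2$, and load at most $D\mu_\ell+3$ on every level $\ell$.*

*Proof.* If $V\le1$, a single leaf suffices. Assume that $V>1$, so that all our ladders are nonempty. We cut the ladders into bands, round the multiplicities of the bands, and reassemble them from the bottom.

*Scores.* For a ladder $\Lambda=(B_1,\dots,B_k)$ let $s_0(\Lambda)=0$, and let $s_j(\Lambda)$ be the greatest multiple of $1/j^2$ not exceeding $s_{j-1}(\Lambda)+\log_h|B_j|$. The score $s_j$ lies in $[0,j]$, so it has at most $j^3+1$ possible values. Since $\sum_j1/j^2<2$,
$$\log_h|B_j|\ge s_j(\Lambda)-s_{j-1}(\Lambda)\qquad\text{and}\qquad s_k(\Lambda)\ge\log_hV-2.\tag{2}$$

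*Lists.* For every $j\ge1$ and every score $s$, form the *list* $(j,s)$ of all our ladders that have more than $j$ bands and satisfy $s_j(\Lambda)=s$. Sort it by nondecreasing $\min B_j$. Put $R_j=\sqrt{D2^j}$, where $D\ge1$ is chosen below.

Cut the list greedily into consecutive *groups*. Each group is either a single ladder or has probability at most $1/R_j$, and any two consecutive groups together have probability greater than $1/R_j$. A list has at most $2R_j+1\le3R_j$ groups.

*Rounding.* An *item* is a pair $(\Lambda,j)$, standing for the $j$-th band $B_j$ of $\Lambda$. It belongs to *layer* $j$ and has weight $y_{\Lambda,j}=D2^{j-1}\Pr[\Lambda]$. Consider the following linear forms in these weights:

- the $h$ coordinates of $\sum_{\Lambda,j}y_{\Lambda,j}\mathbf 1_{B_j}/|B_j|$, a vector equal to $D\mu$;
- the sum $\sum_\Lambda y_{\Lambda,1}$, equal to $D$;
- for every group $\Gamma$ of every list $(j,s)$, the sums $\sum_{\Lambda\in\Gamma}y_{\Lambda,j}$ and $\sum_{\Lambda\in\Gamma}y_{\Lambda,j+1}$, the second of which is twice the first.

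The coefficients of each item add up to at most $3$. By Lemma 3.5, we can replace the weights by nonnegative integers $z_{\Lambda,j}$ while changing every form by at most $3$. Take $z_{\Lambda,j}$ *copies* of each item. Layer $1$ has at least $D-3$ copies, and any band tree made of distinct copies satisfies the required bound on the load.

Every prefix $P$ of a list $(j,s)$ satisfies
$$\sum_{\Lambda\in P}(2z_{\Lambda,j}-z_{\Lambda,j+1})\le34R_j.\tag{3}$$
Indeed, each group contained in $P$ contributes at most $9$, giving at most $27R_j$ in total. If $P$ cuts a group, that group has probability at most $1/R_j$. Its part in $P$ then contributes at most $2(D2^{j-1}/R_j+3)\le7R_j$.

*Assembling.* We go through the layers from the last to the first, declaring some copies *complete*. A copy of the last band of a ladder is complete, and receives two leaves as children.

The remaining copies of layer $j$ are processed list by list, in the order of each list. A copy of $(\Lambda,j)$ looks for two unused complete copies of items $(\Lambda',j+1)$, where $\Lambda'$ is $\Lambda$ or an earlier ladder of the same list. If it finds two, it takes them as children and becomes complete. The order of the list ensures that the children's bands lie below the parent's band.

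Suppose that $a>0$ copies of layer $j$ remain incomplete in some list. Let $a'$ count the incomplete copies of layer $j+1$ coming from the ladders of that list. Let $P$ be the prefix ending at the last ladder where a search failed. Just after processing $P$, at most one complete copy of layer $j+1$ from $P$ is unused. Hence
$$2\Big(\sum_{\Lambda\in P}z_{\Lambda,j}-a\Big)\ge\sum_{\Lambda\in P}z_{\Lambda,j+1}-a'-1,$$
and (3) gives $2a\le a'+35R_j$. This inequality also holds when $a=0$.

Let $N_j$ count all incomplete copies of layer $j$. Summing over the lists, we get $2N_j\le N_{j+1}+35(j^3+1)R_j$. Since $N_K=0$,
$$N_1\le35\sqrt D\,\sum_{j\ge1}(j^3+1)\,2^{-j/2}.$$
The series converges, so for a sufficiently large constant $D$ the right side is less than $D-3$. Thus some copy of layer $1$ is complete. It is the root of a band tree of depth at most $K$.

A branch of this tree passes through items $(\Lambda_1,1),\dots,(\Lambda_k,k)$, where $s_j(\Lambda_j)=s_j(\Lambda_{j+1})$ for $j<k$, and $\Lambda_k$ has exactly $k$ bands. The first inequality of (2) telescopes along the branch. The second then shows that the product of the sizes of its bands is at least $V/h^2$. $\square$

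**From band trees to width.** Fix a tree $U$. Split the interval of all its leaves at a highest gap, and continue in the same way in both parts, until only single leaves remain. Let $\mathcal I$ be the family of all intervals that occur. For $J\in\mathcal I$ with $|J|\ge2$, denote its left and right parts by $J_0$ and $J_1$, and the level of the gap between them by $\mathrm{lev}(J)$.

**Lemma 3.7.** *For every $I\in\mathcal I$ and $W>0$,*
$$\sum_{J\in\mathcal I,\ J\subseteq I,\ |J|\ge2}\min\Big(1,\frac{|J_0|}{W}\Big)\min\Big(1,\frac{|J_1|}{W}\Big)\le\frac{3|I|}{W}.$$

*Proof.* Let $\varphi(a)=a-1+e^{-a}$. For $a,b\ge0$ we have $0\le\varphi(a)\le a$ and
$$\varphi(a+b)-\varphi(a)-\varphi(b)=(1-e^{-a})(1-e^{-b})\ge\tfrac13\min(1,a)\min(1,b),$$
because $1-e^{-a}\ge(1-1/e)\min(1,a)$ and $(1-1/e)^2>1/3$. Take $a=|J_0|/W$ and $b=|J_1|/W$, and sum over $J$. The left sides telescope to at most $\varphi(|I|/W)\le|I|/W$. $\square$

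**Lemma 3.8.** *Suppose that $c_\ell\ge2$ for all $\ell$. If some band tree has depth at most $K$, value $V$, and load at most $c/100$, then $u(c)\ge V/(4\cdot24^K)$.*

*Proof.* We choose a random level in every band. The resulting word will always fit $c$, but it will be unlikely to be realised in any given narrow tree.

*The random word.* Spreading every inner node $v$ uniformly over $B_v$ is a fractional assignment of nodes to levels in which level $\ell$ receives at most $c_\ell/100$. By integrality of bipartite flows, we can give every $v$ a *reserved* level in $B_v$ so that level $\ell$ is reserved at most $\lceil c_\ell/100\rceil$ times.

Visit the inner nodes in preorder, choosing for each $v$ a level $\ell_v$ uniformly from a set $C_v\subseteq B_v$, defined as follows. Call a level $\ell$ *full* once it has received $\lfloor c_\ell/2\rfloor$ regular choices. If at most half of the levels of $B_v$ are full, then $C_v$ consists of the other levels of $B_v$, and the choice is *regular*. Otherwise $C_v$ contains only the reserved level of $v$.

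For a leaf $v$ let $w_v$ be the empty word. For an inner node with children $v_0,v_1$ let $w_v=w_{v_0}\,\ell_v\,w_{v_1}$. The word of the root always fits $c$, because $\lfloor c_\ell/2\rfloor+\lceil c_\ell/100\rceil\le c_\ell$. Define also $\rho(v)=1$ for leaves, and
$$\rho(v)=\frac{|C_v|}{3}\min\big(\rho(v_0),\rho(v_1)\big)$$
for inner nodes.

*The sets $C_v$ are usually large.* Let $Y_\ell$ be the final number of regular choices of $\ell$. Whatever the earlier choices, a node $v$ regularly chooses a given $\ell\in B_v$ with probability at most $2/|B_v|$. Each node chooses only one level. Therefore, for any set $X$ of levels, expanding the product and conditioning in preorder gives
$$\mathbb E\prod_{\ell\in X}Y_\ell\le\prod_{\ell\in X}\ \sum_{v:\,\ell\in B_v}\frac2{|B_v|}\le\prod_{\ell\in X}\frac{c_\ell}{50}.$$
Since $\lfloor c_\ell/2\rfloor\ge c_\ell/3$, Markov's inequality shows that all levels of $X$ become full with probability at most $(3/50)^{|X|}\le16^{-|X|}$.

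Call $v$ *crowded* if more than half of $B_v$ is full at the end. Bands on one branch are disjoint. Hence all nodes in a given subset $S$ of a branch are crowded with probability at most
$$\prod_{v\in S}2^{|B_v|}\,16^{-|B_v|/2}\le\prod_{v\in S}\frac1{|B_v|}.$$
Summing over $S$, we see that the product of $|B_v|$ over the crowded nodes of a branch has expectation at most $2^K$. There are at most $2^K$ branches. So, with probability at least $1/2$, this product is at most $2\cdot4^K$ on every branch. A node that is not crowded has $|C_v|\ge|B_v|/2$. Consequently,
$$\Pr\big[\rho(\text{root})\ge V/(2\cdot24^K)\big]\ge1/2.\tag{4}$$

*Realisation is unlikely.* Let $U$ be $c$-universal, with $\mathcal I$ as above. We claim that for every node $v$, every $I\in\mathcal I$ and every $W>0$, conditionally on any outcome of the choices preceding $v$,
$$\Pr\big[w_v\text{ is realised by leaves of }I\text{, and }\rho(v)\ge W\big]\le|I|/W.\tag{5}$$

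We use induction from the leaves. For a leaf $v$, the event is impossible if $W>1$, and the bound is trivial otherwise. For an inner node $v$, the set $C_v$ is determined by the conditioning. Put $W'=3W/|C_v|$. Then $\rho(v)\ge W$ means that $\rho(v_0)\ge W'$ and $\rho(v_1)\ge W'$.

Suppose that some leaves of $I$ realise $w_v$, and let $J$ be the smallest interval of $\mathcal I$ containing them. The gap at which $J$ is split is highest in $J$, and it lies between two of these leaves. Since $\ell_v$ is the unique greatest letter of $w_v$, it follows that $\mathrm{lev}(J)=\ell_v$, that $w_{v_0}$ is realised in $J_0$, and that $w_{v_1}$ is realised in $J_1$.

For a fixed $J$, we expose first $\ell_v$, then the left subtree, and then the right subtree. By the induction hypothesis and Lemma 3.7, the probability in (5) is at most
$$\sum_J\frac1{|C_v|}\min\Big(1,\frac{|J_0|}{W'}\Big)\min\Big(1,\frac{|J_1|}{W'}\Big)\le\frac{3|I|}{|C_v|\,W'}=\frac{|I|}W.$$
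This proves (5).

The word of the root is always realised in $U$. Comparing (4) with (5), we obtain $1/2\le2\cdot24^K|U|/V$. $\square$

It remains to put the lemmata together.

*Proof of Theorem 3.1.* The upper bound is in Lemma 3.2. For the lower bound, suppose first that $h<1200$. Then there are at most $1200^{K+1}$ chains of length at most $K$. Lemma 3.3 with $\lambda=0$ gives $Z(c)\le\eta^{O(1)}$, which suffices because $u(c)\ge1$.

Let $h\ge1200$. To absorb the additive error of Lemma 3.6, divide the levels into $h'\ge2$ consecutive *blocks*, each containing between $600$ and $1200$ levels. Let $c'_i$ be the sum of $c_\ell$ over the $i$-th block. Then $c'$ is a profile with the same $\eta$, and $c'_i\ge600$.

We have $u(c')\le u(c)$. Indeed, take the word of a $c$-universal tree and replace every level by its block. This replacement commutes with maxima, and every word fitting $c'$ is the image of a word fitting $c$. So the resulting tree is $c'$-universal.

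Consider any $\lambda\in[0,\infty)^{h'}$ with $\lambda\cdot c'\le1$. Give each level the price of its block, and apply Lemma 3.3. In each chain obtained, replace levels by blocks and delete repetitions. This gives a strict chain of blocks, and does not increase the price or the length. A strict chain has at most $2400^{K+1}$ preimages: for each position it is enough to specify whether a new block starts there, and which level of the block is used. Lemma 3.4 therefore provides a ladder over the blocks with at most $K$ bands, price at most $4$, and value at least
$$V=\frac{Z(c)}{72\eta^3\cdot2400^{K+1}\cdot2^{8K+1}}\ge\frac{Z(c)}{\eta^{O(1)}}.$$

Now consider a finite zero-sum game. The minimiser picks a ladder $\Lambda$ over the blocks with at most $K$ bands and value at least $V$. The maximiser picks a block $i$, and the payoff is $\mathrm{ld}(\Lambda)_i/c'_i$. A mixed strategy $p$ of the maximiser corresponds to the prices $\lambda_i=p_i/c'_i$, so it can be answered with payoff at most $4$. By the minimax theorem, some distribution on these ladders has expected load at most $4c'$.

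Fix a constant integer $a$ with $2^a\ge800D$. Delete the first $a$ bands of every ladder, or all its bands if it has fewer. The values remain at least $V/\eta^a$, and the expected load becomes at most $4c'/2^a\le c'/(200D)$. Lemma 3.6 yields a band tree of depth at most $K$ and value at least $V/\eta^{a+2}$. Its load on block $i$ is at most $c'_i/200+3\le c'_i/100$. By Lemma 3.8,
$$u(c)\ge u(c')\ge\frac{V}{4\cdot24^K\,\eta^{a+2}}\ge\frac{Z(c)}{\eta^{O(1)}}.\qquad\square$$

## 4 Using the trees as separating automata

We now show that $c$-universality is exactly what games with profile $c$ require. The proof adapts the argument of Czerwiński et al. [7] for priorities on edges (see also [5]). The additional point is to count how many vertices of each priority it uses.

**Theorem 4.1.** *The least number of states of a strong separator for the graphs fitting $c$ is $u(c)$, and it is attained by a deterministic automaton. The same holds for the smaller class of graphs having, for every $\ell$, at most $c_\ell$ vertices of priority $2\ell-1$ and at most $c_\ell$ vertices of priority $2\ell$.*

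*Proof.* Write $y[\ell]$ for the ancestor on level $\ell$ of a leaf $y$. A tree $U$ defines an automaton $\mathcal A_U$ whose states are its leaves, the rightmost one being initial. There is a transition $y\xrightarrow{p}z$ if $y[\lfloor p/2\rfloor]\ge z[\lfloor p/2\rfloor]$, where the inequality must be strict for odd $p$.

Letters up to $2\ell+1$ never move the ancestor on level $\ell$ to the right, and the letter $2\ell+1$ moves it to the left. Thus every infinite run reads a word won by Even. A transition available from a leaf is also available from all leaves to its right. Hence always choosing the rightmost target gives an equivalent deterministic automaton.

*Upper bound.* Let $G$ be an even graph fitting $c$. We build a tree $T$ whose nodes are sets of vertices, starting with all vertices at the root. Let $X$ be a node on level $\ell\ge1$. For $v\in X$, let $r(v)$ be the greatest number of occurrences of priority $2\ell-1$ on a path from $v$ that stays in $X$ and contains no greater priority. If $v$ itself has a greater priority, put $r(v)=0$. The children of $X$ are the nonempty sets $r^{-1}(i)$, in increasing order of $i$.

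Since $G$ is even, such a path cannot repeat a vertex of priority $2\ell-1$. So the number of gaps between the children of $X$ is at most the number of these vertices in $X$. It follows that $T$ fits $c$.

Consider an edge $(v,v')$ inside $X$, where $v$ has priority $p\le2\ell-1$. Then $r(v)\ge r(v')$, strictly if $p=2\ell-1$. Hence mapping each vertex to its leaf turns every edge into a transition of $\mathcal A_T$, labelled by the priority of the source; that is, the map is a *progress measure*. Composing it with an embedding of $T$ into a $c$-universal tree $U$ shows that $\mathcal A_U$ is a strong separator.

*Lower bound.* Let $\mathcal A$ be a strong separator for the smaller class, with all states reachable. We build a tree $U$ whose nodes are sets of states, starting with all states at the root. The children of a node $Q$ on level $\ell\ge1$ are the strongly connected components of $Q$ under the transitions with letters at most $2\ell-1$. We order them so that these transitions never go to the right.

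No transition with letter $2\ell-1$ stays within such a component, since otherwise $\mathcal A$ would accept a word won by Odd. Mapping each state to its leaf thus turns transitions of $\mathcal A$ into transitions of $\mathcal A_U$. The leaves partition the states, so it suffices to show that $U$ is $c$-universal.

Let $T$ fit $c$. We may assume that $|T|\ge2$. Select the following transitions of $\mathcal A_T$:

- for every gap of level $\ell$, the transition with letter $2\ell-1$ from the leaf on its right to the leaf on its left;
- for every node on level $\ell$ with at least two children, the transition with letter $2\ell$ from its leftmost leaf to its rightmost leaf.

Let $G_T$ have these transitions as vertices, with their letters as priorities, and with an edge whenever one transition ends where another begins. Every vertex has a successor. Paths of $G_T$ are runs of $\mathcal A_T$, so $G_T$ is even. It belongs to the smaller class.

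For each node $x$ of $T$ we define a word $\alpha_x$. It is empty if $x$ is a leaf, and equals the word of the child if $x$ has one child. If $x$ is on level $\ell$ and has children $x_1<\dots<x_m$ with $m\ge2$, put
$$\beta_x=\alpha_{x_m}\,(2\ell-1)\,\alpha_{x_{m-1}}\cdots(2\ell-1)\,\alpha_{x_1},\qquad\alpha_x=\beta_x\,\big((2\ell)\,\beta_x\big)^{|U|}.$$
The word $\alpha_x$ labels a sequence of selected transitions from the rightmost to the leftmost leaf below $x$. Hence $\mathcal A$, and therefore $\mathcal A_U$, has a run on $\alpha_{\text{root}}$.

We claim that, for $x$ on level $\ell$, every run of $\mathcal A_U$ on $\alpha_x$, from any state, visits a leaf $z$ such that the subtree of $x$ embeds into the subtree of $z[\ell]$. For a leaf this is trivial, and for a node with one child it is immediate by induction.

Otherwise, the ancestor on level $\ell$ changes fewer than $|U|$ times during the run, so it is constant on some copy of $\beta_x$. In this copy, the induction hypothesis provides children of that ancestor into whose subtrees those of $x_m,\dots,x_1$ embed. All letters of $\beta_x$ are at most $2\ell-1$, and the separating letters $2\ell-1$ make these children strictly decreasing. This proves the claim, which for the root says that $T$ embeds into $U$. $\square$

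To evaluate the optimum for particular profiles, we bound it from above by choosing prices, and from below by choosing a random chain.

**Lemma 4.2.** *If a random chain $L$ has finitely many values, each of probability at most $1/N$, and $\mathbb E\,\mathrm{ld}(L)\le c$, then $Z(c)\ge N$.*

*Proof.* For $x\in(0,1)^h$, Jensen's inequality gives $F(x)\ge N\,\mathbb E\,x^{\mathrm{ld}(L)}\ge Nx^{\mathbb E\,\mathrm{ld}(L)}\ge Nx^c$. $\square$

**Corollary 4.3.** *If $c_1=\dots=c_h$, then $u(c)=\eta^{\log_2(1+h/\log_2\eta)\pm O(1)}$. In particular, for even $d\ge4$, the smallest strong separator for graphs whose vertices have pairwise distinct priorities in $\{1,\dots,d\}$ has*
$$d^{\log_2d-\log_2\log_2d\pm O(1)}$$
*states.*

*Proof.* Parys and Wiącek [16, Theorem 3.1] give an $n$-universal tree of height $h$ and width at most $n^{2.45+\log_2(1+(h-1)/\log_2n)}$. Taking $n=\eta+1$ proves the upper bound.

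For the lower bound we may assume that $\eta\ge4$. Let $k=\lfloor\log_2\eta\rfloor-1$. Choose disjoint real intervals $I_1>\dots>I_k$ in $(0,h]$ of lengths
$$|I_j|=h\Big(\frac1{2k}+\frac{2^{j-1}}{2^{k+1}}\Big),$$
which add up to less than $h$. Choose $y_j\in I_j$ uniformly and independently, and put $\ell_j=\lceil y_j\rceil$. Every chain has probability at most $(2k/h)^k$. The expected load on level $\ell$ is
$$\sum_j2^{j-1}\,\frac{|I_j\cap(\ell-1,\ell]|}{|I_j|}\le\frac{2^{k+1}}h\le c_\ell.$$
Hence $Z(c)\ge\max(1,h/(2k))^k\ge3^{-k}(1+h/\log_2\eta)^k$. Since $k>\log_2\eta-2$ and $h\le\eta$, Theorem 3.1 gives the lower bound.

The last statement follows from Theorem 4.1 with $c=(1,\dots,1)$. $\square$

**Corollary 4.4.** *Let $c_\ell=\lceil(h/\ell)^2\rceil$, and let $c^R$ be the same vector in reverse order. As $h\to\infty$,*
$$u(c)=h^{(3/2+o(1))\log_2h}\qquad\text{and}\qquad u(c^R)=h^{(1+o(1))\log_2h}.$$

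*Proof.* Write $q=\log_2h$. For $c$, take $\lambda_\ell=\ell/h^2$. Then $\lambda\cdot c\le b$, where $b=\ln h+2$. A chain of price at most $b$ has length at most $2q+O(\log q)$ and satisfies $\ell_j\le\min(h,bh^2/2^{j-1})$. By Lemma 3.2,
$$\log_2u(c)\le\sum_{1\le j\le2q}\min(q,2q-j)+O(q\log q)=\tfrac32q^2+O(q\log q).$$

For the converse, let $h$ be large, let $k=\lfloor2q-3\log_2q\rfloor$, and put
$$t_j=\min\big(h,\lfloor h^2/(2^jk^2)\rfloor\big)\ge1\qquad(1\le j\le k).$$
Choose $y_j$ uniformly and independently in $\big(\frac{k-j}k,\frac{k-j+1}k\big]$, and put $\ell_j=\lceil t_jy_j\rceil$. This is a chain. Its $j$-th element is at most $t_j$ and takes each value with probability at most $k/t_j$. Its contribution to the expected load on a level $\ell\le t_j$ is thus at most
$$\frac{2^{j-1}k}{t_j}\le\frac{h^2}{k\,t_j^2}\le\frac{c_\ell}k.$$
Lemma 4.2 gives $\log_2Z(c)\ge\sum_j\log_2(t_j/k)=\frac32q^2-O(q\log q)$. Since $\eta=\Theta(h^2)$, Theorem 3.1 gives the same estimate for $u(c)$.

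For $c^R$, reverse the prices as well. In a chain of length $k$ and price at most $b$, the last element lies among the top $bh^2/2^{k-1}$ levels. So do all its other elements. There are therefore at most
$$(bh^2/2^{k-1})^k\le2^{(q+O(\log q))^2}$$
such chains, and $k=O(q)$. Lemma 3.2 gives the upper bound. The lower bound follows from $u(c^R)\ge u(1,\dots,1)$ and Corollary 4.3. $\square$

**Remark 4.5.** Every $n$-universal tree of height $h$ has at least $\binom{\lfloor\log_2n\rfloor+h-1}{h-1}$ leaves [7, Theorem 2.3]. For the profiles of Corollary 4.4 and $n=\eta$, this is $h^{(2+o(1))\log_2h}$, while the tree of small progress measures has at least $2^h$ leaves. Thus no improvement of $\eta$-universal trees can match the weighted trees on these profiles.

**Remark 4.6.** The proof of Theorem 4.1 also shows that the halving used in [14, 16] cannot be pushed further by strong separators. Consider the graphs with at most $n$ vertices, of which at most $\lfloor n/2\rfloor$ have odd priority. The tree built from such a graph has at most $\lfloor n/2\rfloor+1$ leaves. Conversely, if $T$ has $m+1$ leaves, then $G_T$ has $m$ vertices of odd priority and at most $m$ of even priority. The least size of a strong separator for this class is therefore exactly the least width of an $(\lfloor n/2\rfloor+1)$-universal tree of height $h$. The extra $1$ arises because we use only leaves as states.

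**Remark 4.7.** The exponent $\gamma$ given by our proof is large, and we have not tried to optimise it. Our lower bound for automata concerns strong separation, and it uses up to $c_\ell$ vertices of priority $2\ell$. We do not determine the optimum when the even priorities are known to be scarcer than that.
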